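# A Self-Tuning Randomized Block-Coordinate Descent Method with Optimal Regret for Arbitrary Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-coordinate methods make online convex optimization affordable in high dimension, because an iteration reads and changes only one block of variables. Their regret depends on the probabilities of the blocks and on the stepsizes of the coordinates. Good values of both are determined by gradients that have not yet arrived.

We give a method that learns the probabilities and the stepsizes together. The blocks may overlap arbitrarily, the objective may contain a nonsmooth separable regularizer, and neither the horizon nor a gradient bound is needed. The expected regret is at most $3/2+O(\varepsilon)$ times the bound for the best probabilities and stepsizes in hindsight, plus a term that does not grow with the number $T$ of iterations. For every family of blocks and every profile of gradient magnitudes, we prove that the leading term is optimal up to an absolute constant. We also prove a matching lower bound for the additive term on sparse problems. The regret can be smaller by a factor of order $\sqrt n$ than that of any method with predetermined probabilities, where $n$ is the dimension.

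## 1 Introduction

When data arrive one at a time and the model has many variables, even one full gradient step may be too expensive. It is then natural to work on a few variables at each iteration. This raises the question of which variables deserve the work, since their importance is usually unequal and unknown.

We study the online problem

$$\min\ \sum_{t=1}^T F^t(x),\qquad F^t(x)=f^t(x)+\sum_{i=1}^n r_i(x_i). \tag{1}$$

The functions $f^t:\mathbb R^n\to\mathbb R$ are differentiable and convex. They are fixed in advance but unknown. The functions $r_i$ are known, proper, lower semicontinuous and convex. We are given possibly overlapping blocks $J_1,\dots,J_m$ that cover $\{1,\dots,n\}$. At iteration $t$, a method pays $F^t(x^t)$, selects a block $I_t$, reads $\nabla_i f^t(x^t)$ for $i\in I_t$, and changes only these coordinates.

Our starting point is Theorem 3 of [1], which gives $O(\sqrt T)$ expected regret for prescribed probabilities and stepsizes. Related bounds for prescribed selection rules appear in [10, 11, 15]. Two lines of work address the choice of the probabilities.

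- Mohri and Yang [13] combine coordinatewise stepsizes with nonuniform sampling. On a box with half-widths $d_i$, they obtain the bound $2\sqrt T\,(\sum_i(d_iG_i)^{2/3})^{3/2}$ for single coordinates, and an analogue for disjoint blocks. The bounds $|\nabla_if^t|\le G_i$ must be known in advance.
- Namkoong et al. [14] and Borsos et al. [3, 4] learn the probabilities, given a bound on the gradients. Their criterion is the cumulative second moment of the gradient estimate, and their remainders grow as a power of $T$. This criterion suits a single stepsize. With coordinatewise stepsizes, its minimizer can lose a power of $n$ in the regret bound (Section 4.3).

We construct one method that competes with all choices of probabilities and stepsizes. Let $V_i=E[\sum_t(\nabla_if^t(x^t))^2]$. On a box, our main result (Theorem 2) gives, for $0<\varepsilon\le1/8$,

$$E[R(T)]\le\Big(\frac32+7\varepsilon\Big)\inf_p\sum_{i=1}^n d_i\sqrt{\frac{V_i}{p_i}}+\frac{3\Gamma}{\varepsilon^2}.$$

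The infimum ranges over all distributions on the blocks, and $p_i$ is the probability that the selected block contains $i$. For bounded gradients, $\Gamma$ is independent of $T$. Neither term contains a logarithmic factor. The theorem also covers products of ellipsoids, and hence the geometry of [1], without the assumption made there that the iterates stay close to the solution.

Several ingredients are borrowed. The stepsizes are of AdaGrad type [8, 12], and shrinking toward the initial point is the stabilization of [9]. Our treatment of unknown gradient bounds is a variant of the clipping in [7]. Learning probabilities from linearized costs appears in [14], and the barrier $\sum_i1/p_i$ with forced exploration appears in [4].

Two steps are, to our knowledge, new. The first is a cubic inequality (Lemma 5), which turns a linear guarantee for the probabilities into a guarantee for a sum of square roots, whatever the blocks are. The second is to put the current values of the regularizer into the barrier. This pays for terms that telescope in [1] but no longer do so when the probabilities vary.

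Section 2 collects the background. Section 3 presents and analyzes the method. Section 4 proves the lower bounds, and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $x_S$ for the subvector indexed by $S$, and $[a]_+=\max\{a,0\}$. Inequalities between vectors are componentwise.

## 2 Preliminaries

We recall the bound to be improved, define the benchmark, and state the property of proximal steps that we need.

### 2.1 Block-Coordinate Descent Method

If $J_k$ is selected with probability $q_k$, then coordinate $i$ is selected with probability $p_i=\sum_{k:\,i\in J_k}q_k$. The set $P$ of all such vectors $p$ is the convex hull of the indicator vectors of the blocks.

The method of [1] fixes a positive $p\in P$ and takes a proximal step of length $\gamma_t\beta_i$ in each selected coordinate. Let $x^*$ solve (1).

**Theorem 1** ([1, Theorem 3]). *Let $r_i\ge0$ and $\gamma_t=c/\sqrt t$. Suppose that, for all $x$ and all $t\le T$,*

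$$\sum_i\frac{\beta_i}{p_i}(\nabla_if^t(x))^2\le G^2,\qquad \sum_i\frac{(x_i^t-x_i^*)^2}{p_i\beta_i}\le X^2. \tag{2}$$

*Then the expected regret of that method against $x^*$ is at most*

$$\sum_i\frac{r_i(x_i^1)}{p_i}+\frac{\sqrt T}{2c}X^2+\frac{c(2\sqrt T-1)}2G^2. \tag{3}$$

### 2.2 Regret and the Best Parameters in Hindsight

Fix an initial point $x^1$ with all $r_i(x_i^1)$ finite, numbers $d_i>0$, and a partition $\mathcal S$ of $\{1,\dots,n\}$ into *groups*. The groups need not be related to the blocks. Define

$$U=\Big\{u:\ \sum_{i\in S}\frac{(u_i-x_i^1)^2}{d_i^2}\le1\ \text{ for all }S\in\mathcal S\Big\},\qquad R(T)=\sum_{t=1}^TF^t(x^t)-\min_{u\in U}\sum_{t=1}^TF^t(u).$$

Singleton groups give a box, and a single group gives an ellipsoid as in (2). The set $U$ describes where a solution is sought and is not a constraint on the iterates. If $x^*\in U$, then $R(T)$ is the regret considered in [1].

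For $V\ge0$, put

$$\Phi(V,p)=\sum_{S\in\mathcal S}\Big(\sum_{i\in S}\frac{d_i^2V_i}{p_i}\Big)^{1/2},\qquad \Phi(V)=\inf_{p\in P,\ p>0}\Phi(V,p). \tag{4}$$

To interpret (4), apply constant stepsizes $\eta_i$ to the sampled derivatives divided by $p_i$. The main part of the usual regret bound is then

$$\max_{u\in U}\sum_i\Big\{\frac{(u_i-x_i^1)^2}{2\eta_i}+\frac{\eta_iV_i}{2p_i}\Big\},$$

and its infimum over $\eta$ is $\Phi(V,p)$. Thus $\Phi(V)$ is the bound for the best probabilities and stepsizes in hindsight. When all blocks and groups are singletons, $\Phi(V)=(\sum_i(d_i^2V_i)^{1/3})^{3/2}$.

### 2.3 Proximal Steps

We use the following form of the three-point property.

**Lemma 1** ([5, Lemma 3.2]). *Let $\Psi$ be a proper lower semicontinuous convex function on $\mathbb R$, let $\nu>0$, and let $x^+$ minimize $\Psi(z)+\frac\nu2(z-y)^2$. For every $u\in\operatorname{dom}\Psi$,*

$$\Psi(x^+)-\Psi(u)\le\frac\nu2\big\{(u-y)^2-(u-x^+)^2-(x^+-y)^2\big\}.$$

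## 3 Self-Tuning Block-Coordinate Descent Method

By translating and scaling the coordinates, we assume $x^1=0$ and $d_i=1$. We set $r_i=+\infty$ outside $[-1,1]$ and subtract a constant so that $\min r_i=0$. These changes do not affect the regret, since both $U$ and our iterates lie in $[-1,1]^n$.

### 3.1 Algorithm

The inputs are subject only to the following condition.

**Assumption 1.** *We have $0<\varepsilon\le1/8$. The exploration vector $\bar p\in P$ is positive. The initial thresholds satisfy $\theta_i^1>0$ and $\theta_i^1\ge r_i(0)$.*

Let $P_\varepsilon=(1-\varepsilon)P+\varepsilon\bar p\subseteq P$. The iterations are divided into *phases*, during which the probabilities are constant. The method keeps an accumulator $h_S^t$ for each group, and a score $C_i^t$ and a threshold $\theta_i^t$ for each coordinate. With $H^t=\sum_Sh_S^t$, define

$$b_i^t=\theta_i^t+\frac{\varepsilon^3\bar p_i}{3n}H^{t-1},\qquad 
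\Lambda^t(p)=\sum_{i=1}^n\Big\{C_i^{t-1}p_i-\frac{3b_i^t/\varepsilon-2r_i(x_i^t)}{p_i}\Big\}. \tag{5}$$

**Algorithm 1** (Self-Tuning Block-Coordinate Descent)

Set $x^1=0$ and $h_S^0=C_i^0=\nu_i^0=0$, and open the first phase. For $t=1,2,\dots$, do the following.

1. If $t$ opens a phase, set $\tau=t$ and choose $p^t\in\operatorname{argmax}_{p\in P_\varepsilon}\Lambda^t(p)$. Otherwise set $p^t=p^{t-1}$.

2. Draw a block $I_t$ from a distribution with coordinate probabilities $p^t$. Write $g^t=\nabla f^t(x^t)$, read $g_i^t$ for $i\in I_t$, and set
$$(\hat g_i^t,\theta_i^{t+1})=\begin{cases}(g_i^t/p_i^t,\ \theta_i^t)&i\in I_t,\ |g_i^t|\le\theta_i^t,\\ (0,\ 2|g_i^t|)&i\in I_t,\ |g_i^t|>\theta_i^t,\\ (0,\ \theta_i^t)&i\notin I_t.\end{cases}$$

3. For each group $S$ and each $i\in S$, with the convention $0/0=0$, set
$$h_S^t=\sqrt{(h_S^{t-1})^2+2\|\hat g_S^t\|^2},\qquad \mu_S^t=h_S^t+\frac1{\varepsilon^2}\sum_{j\in S}\frac{\theta_j^t}{\bar p_j},$$
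$$\delta_i^t=\frac{2(\hat g_i^t)^2}{h_S^t+h_S^{t-1}},\qquad C_i^t=C_i^{t-1}+\frac{\delta_i^t}{p_i^t}.$$

4. For $i\in I_t$, let $S$ be its group. Set $\nu_i^t=\mu_S^t$, $\alpha_i^t=\nu_i^{t-1}/\nu_i^t$, and
$$x_i^{t+1}=\operatorname*{argmin}_z\Big\{\hat g_i^tz+\frac{r_i(z)}{p_i^t}+\frac{\nu_i^t}2(z-\alpha_i^tx_i^t)^2\Big\}. \tag{6}$$
For $i\notin I_t$, keep $\nu_i^t=\nu_i^{t-1}$ and $x_i^{t+1}=x_i^t$.

5. Close the phase if Step 2 raised a threshold, or if $\sum_{s=\tau}^t\delta_i^s\ge b_i^\tau/p_i^\tau$ for some $i$.

Steps 2–5 change only quantities attached to $I_t$ and to the groups that meet it. With running sums, and an alias table built once per phase for drawing the blocks, they need $O(|I_t|)$ arithmetic operations, partial derivatives and scalar proximal steps. By Lemma 3 below, the problem in Step 1 is a smooth concave maximization. Proposition 2 shows that it is solved only $O(\log T)$ times.

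### 3.2 Regret Analysis

Assumption 1 is in force throughout. Fix $T$ and put

$$G_i=\max_{t\le T}\max_{x\in[-1,1]^n}|\nabla_if^t(x)|,\qquad \Gamma=\sum_i\frac{\max\{\theta_i^1,2G_i\}}{\bar p_i},\qquad K=\frac\Gamma{\varepsilon^2},\qquad H=H^T.$$

All inequalities before Theorem 2 hold for every realization of the blocks.

The sequences $\theta_i^t$, $b_i^t$ and $\mu_S^t$ are nondecreasing, and $p_i^t\ge\varepsilon\bar p_i$. Moreover, $\theta_i^t\le\max\{\theta_i^1,2G_i\}$ for $t\le T+1$. Step 3 gives

$$\sum_{i\in S}\delta_i^t=h_S^t-h_S^{t-1},\qquad \sum_{t,i}\delta_i^t=H,\qquad \sum_S\mu_S^T\le H+K. \tag{7}$$

Since $\mu_S^t\ge h_S^t\ge\max\{h_S^{t-1},\sqrt2|\hat g_i^t|\}$ for $i\in S$, it also gives

$$\frac{(\hat g_i^t)^2}{\mu_S^t}\le\delta_i^t\le\sqrt2\,|\hat g_i^t|\le\frac{\sqrt2\,\theta_i^t}{p_i^t}. \tag{8}$$

We begin by showing that the shrinking in (6) costs little.

**Lemma 2.** *We have $\displaystyle\sum_{t=1}^T\sum_{i\in I_t}(1-\alpha_i^t)\frac{\theta_i^t}{p_i^t}\le\varepsilon(H+K)$.*

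*Proof.* Put $\mu_S^0=0$. For $i\in I_t\cap S$, let $t'$ be the last iteration before $t$ at which $i$ was selected, or $0$ if there is none. Then $\nu_i^{t-1}=\mu_S^{t'}$, and $\theta_i^s=\theta_i^t$ for $t'<s\le t$. Hence

$$(1-\alpha_i^t)\theta_i^t=\frac{\mu_S^t-\mu_S^{t'}}{\mu_S^t}\theta_i^t\le\sum_{s=t'+1}^t\frac{\mu_S^s-\mu_S^{s-1}}{\mu_S^s}\theta_i^s.$$

For fixed $i$, the intervals $(t',t]$ are disjoint. The sum in the lemma is therefore at most

$$\sum_S\sum_{s=1}^T\frac{\mu_S^s-\mu_S^{s-1}}{\mu_S^s}\sum_{i\in S}\frac{\theta_i^s}{\varepsilon\bar p_i}.$$

The innermost sum is at most $\varepsilon\mu_S^s$, so the claim follows from (7). □

The regularizer enters the analysis through

$$Q=\sum_{t,i}\frac{r_i(x_i^t)-r_i(x_i^{t+1})}{p_i^t},\qquad Q'=\sum_{t,i}\frac{[r_i(x_i^{t+1})-r_i(x_i^t)]_+}{p_i^t}.$$

**Lemma 3.** *For all $i$ and $t$, both $r_i(x_i^t)$ and $r_i(x_i^{t+1})$ lie in $[0,2\theta_i^t]$. Moreover, $Q'\le H/4+\varepsilon(H+K)$.*

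*Proof.* We use induction on $t$, starting from $r_i(0)\le\theta_i^1$. Only $i\in I_t$ needs attention. Drop the indices, and write $x^+=x_i^{t+1}$ and $y=\alpha x$. By convexity and the induction hypothesis,

$$r(y)\le\alpha r(x)+(1-\alpha)r(0)\le\min\{2\theta,\ r(x)+(1-\alpha)\theta\}. \tag{9}$$

If $r(x^+)\le r(y)$, this gives $r(x^+)\le2\theta$.

Suppose instead that $r(x^+)>r(y)$. By optimality in (6),

$$v=-p\{\hat g+\nu(x^+-y)\}\in\partial r(x^+).$$

We have $v(x^+-y)\ge r(x^+)-r(y)>0$. Thus the two terms on the right of $-p\hat g=v+p\nu(x^+-y)$ have the same sign, and $|v|\le p|\hat g|\le\theta$. If $z_0\in[-1,1]$ minimizes $r$, then $r(x^+)\le v(x^+-z_0)\le2\theta$. This completes the induction.

In the second case, (8) also yields

$$\frac{r(x^+)-r(y)}p\le-\hat g(x^+-y)-\nu(x^+-y)^2\le\frac{\hat g^2}{4\nu}\le\frac\delta4.$$

Together with (9), this shows in both cases that $[r(x^+)-r(x)]_+/p\le\delta/4+(1-\alpha)\theta/p$. Sum over $t$ and $i\in I_t$, and apply (7) and Lemma 2. □

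Let $u$ minimize $\sum_tF^t$ over $U$, and define the sampled regret

$$\hat R=\sum_{t=1}^T\sum_{i\in I_t}\Big\{\hat g_i^t(x_i^t-u_i)+\frac{r_i(x_i^t)-r_i(u_i)}{p_i^t}\Big\}.$$

**Lemma 4.** *We have $\hat R\le(1+\varepsilon)H+Q+(\tfrac12+\varepsilon)K$.*

*Proof.* Fix $i\in I_t$, keep the notation of the preceding proof, and put $\nu^-=\nu_i^{t-1}$. Lemma 1 gives

$$\hat g(x^+-u)+\frac{r(x^+)-r(u)}p\le\frac\nu2\big\{(u-y)^2-(u-x^+)^2-(x^+-y)^2\big\}.$$

Convexity of the square gives $\nu(u-y)^2\le\nu^-(u-x)^2+(\nu-\nu^-)u^2$. Since $|x|\le1$, Young's inequality and (8) give

$$\hat g(x-x^+)=\hat g(x-y)+\hat g(y-x^+)\le(1-\alpha)\frac\theta p+\frac\delta2+\frac\nu2(x^+-y)^2.$$

Consequently, the $(t,i)$ term of $\hat R$ is at most

$$\frac{\nu^-}2(u-x)^2-\frac\nu2(u-x^+)^2+\frac{\nu-\nu^-}2u^2+\frac\delta2+(1-\alpha)\frac\theta p+\frac{r(x)-r(x^+)}p.$$

Neither $\nu_i$ nor $x_i$ changes between selections of $i$, and $\nu_i^0=0$. Summation, (7) and Lemma 2 therefore yield

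$$\hat R\le\frac12\sum_i\nu_i^Tu_i^2+\frac H2+\varepsilon(H+K)+Q.$$

Finally, $\sum_i\nu_i^Tu_i^2\le\sum_S\mu_S^T\|u_S\|^2\le H+K$. □

We next analyze the choice of probabilities. A single inequality controls both the scores and $Q$.

**Proposition 1.** *For every $p^*\in P$,*

$$Q+\frac12\sum_iC_i^Tp_i^*\le\Big(\frac12+3\varepsilon\Big)H+\frac74K. \tag{10}$$

*Proof.* Cut the last phase at $T$. Consider a phase $\{\tau,\dots,\tau'-1\}$, write $p=p^\tau$ and $b=b^\tau$, and put

$$A_i=\sum_{t=\tau}^{\tau'-1}\delta_i^t,\qquad B_i=\frac{2\{r_i(x_i^{\tau'})-r_i(x_i^\tau)\}}{p_i},\qquad M_i=\frac{3b_i/\varepsilon-2r_i(x_i^\tau)}{p_i}.$$

For every $t$ in the phase, $\theta_i^t=\theta_i^\tau\le b_i$. By Step 5, the sum defining $A_i$ is less than $b_i/p_i$ before its last term is added. Hence (8) and Lemma 3 imply

$$0\le A_i\le\frac{3b_i}{p_i},\qquad |B_i|\le\frac{4b_i}{p_i},\qquad \min\{M_i-A_i,\ M_i-B_i\}\ge\Big(\frac3\varepsilon-8\Big)\frac{b_i}{p_i}\ge\frac{2b_i}{\varepsilon p_i}. \tag{11}$$

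Take any $p'\in P_\varepsilon$ and let $z_i=p_i'/p_i$. The optimality condition for $p$ is

$$\sum_i(C_i^{\tau-1}p_i+M_i)(z_i-1)\le0.$$

It follows that

$$\Lambda^\tau(p')-\Lambda^\tau(p)=\sum_i\Big\{C_i^{\tau-1}p_i(z_i-1)-M_i\Big(\frac1{z_i}-1\Big)\Big\}\le-\sum_iM_i\Big(z_i+\frac1{z_i}-2\Big).$$

Since $b^{\tau'}\ge b^\tau$, we also have $\Lambda^{\tau'}(p')-\Lambda^\tau(p')\le\sum_i(A_iz_i+B_i/z_i)$. Adding these two inequalities and using the arithmetic-geometric mean inequality, we obtain

$$\begin{aligned}\Lambda^{\tau'}(p')-\Lambda^\tau(p)&\le\sum_i\Big\{2M_i-(M_i-A_i)z_i-\frac{M_i-B_i}{z_i}\Big\}\\&\le\sum_i\Big\{A_i+B_i+\big(\sqrt{M_i-A_i}-\sqrt{M_i-B_i}\big)^2\Big\}.\end{aligned}$$

By (11), the last square equals

$$\frac{(A_i-B_i)^2}{(\sqrt{M_i-A_i}+\sqrt{M_i-B_i})^2}\le\frac{\varepsilon p_i}{8b_i}(A_i-B_i)^2\le\varepsilon(A_i+|B_i|).$$

Thus

$$\max_{P_\varepsilon}\Lambda^{\tau'}-\max_{P_\varepsilon}\Lambda^\tau\le\sum_i\{A_i+B_i+\varepsilon(A_i+|B_i|)\}. \tag{12}$$

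Over all phases and coordinates, the numbers $A_i$ sum to $H$ and the numbers $B_i$ sum to $-2Q$. Since $|B_i|=-B_i+2[B_i]_+$, the numbers $|B_i|$ sum to at most $2Q+4Q'$. Lemma 3 and $\varepsilon\le1/8$ give $4Q'\le\frac32H+\frac12K$. As $\Lambda^1\le0$, summing (12) gives

$$\max_{P_\varepsilon}\Lambda^{T+1}\le\Big(1+\frac52\varepsilon\Big)H-2(1-\varepsilon)Q+\frac\varepsilon2K.$$

On the other hand, evaluation at $(1-\varepsilon)p^*+\varepsilon\bar p$ gives

$$\max_{P_\varepsilon}\Lambda^{T+1}\ge(1-\varepsilon)\sum_iC_i^Tp_i^*-\frac3{\varepsilon^2}\sum_i\frac{b_i^{T+1}}{\bar p_i}\ge(1-\varepsilon)\sum_iC_i^Tp_i^*-3K-\varepsilon H.$$

Hence the left side of (10) is at most

$$\frac{(1+\frac72\varepsilon)H+(3+\frac\varepsilon2)K}{2(1-\varepsilon)},$$

which implies (10) for $\varepsilon\le1/8$. □

The next lemma is the key step. If an accumulator is much larger than it would be under $p^*$, then $p^*$ has a very large score, and Proposition 1 limits the total score.

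**Lemma 5.** *For a positive $p^*\in P$ and a group $S$, let*

$$Z_S=\sum_{i\in S}C_i^Tp_i^*,\qquad w_S=\Big(\sum_{t=1}^T\sum_{i\in S}\frac{p_i^t}{p_i^*}(\hat g_i^t)^2\Big)^{1/2}.$$

*Then $Z_Sw_S^2\ge\frac49(h_S^T)^3$. Consequently, for every $a>0$,*

$$ah_S^T-\frac12Z_S\le\sqrt{\frac{2a^3}3}\,w_S. \tag{13}$$

*Proof.* By Step 3,

$$Z_S=\sum_t\sum_{i\in S}\delta_i^t\frac{p_i^*}{p_i^t},\qquad 2w_S^2=\sum_t\sum_{i\in S}\delta_i^t(h_S^t+h_S^{t-1})\frac{p_i^t}{p_i^*}.$$

The Cauchy–Schwarz inequality eliminates the probabilities. With (7), it gives

$$\sqrt{2Z_Sw_S^2}\ge\sum_t(h_S^t-h_S^{t-1})\sqrt{h_S^t+h_S^{t-1}}\ge\int_0^{h_S^T}\sqrt{2v}\,dv=\frac{2\sqrt2}3(h_S^T)^{3/2}.$$

The second inequality holds because the midpoint rule overestimates the integral of a concave function. Squaring proves the first claim.

If $w_S=0$, then $h_S^T=0$ and (13) is immediate. Otherwise the left side of (13) is at most $\max_{h\ge0}\{ah-2h^3/(9w_S^2)\}$. This maximum is attained at $h=w_S\sqrt{3a/2}$ and equals the right side. □

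We can now prove the main result.

**Theorem 2.** *Suppose that Assumption 1 holds. For every family of blocks, every partition $\mathcal S$ and every $T\ge1$, Algorithm 1 satisfies*

$$E[R(T)]\le\Big(\frac32+7\varepsilon\Big)\Phi(V)+\frac{3\Gamma}{\varepsilon^2},\qquad V_i=E\Big[\sum_{t=1}^T(\nabla_if^t(x^t))^2\Big]. \tag{14}$$

*In the original variables, $\Phi$ is given by (4) and $\Gamma=\sum_i\max\{\theta_i^1,2d_iG_i\}/\bar p_i$, where $G_i$ bounds $|\nabla_if^t|$ on $\prod_j[x_j^1-d_j,x_j^1+d_j]$.*

*Proof.* Fix a positive $p^*\in P$ and put $a=\frac32+4\varepsilon$. Lemma 4, Proposition 1 and Lemma 5 give

$$\hat R\le\sum_S\Big(ah_S^T-\frac12Z_S\Big)+\frac{19}8K\le\Big(\frac32+7\varepsilon\Big)\sum_Sw_S+\frac{19}8K. \tag{15}$$

Here we used $\sqrt{2a^3/3}\le\frac32+7\varepsilon$. This holds at $\varepsilon=0$ and at $\varepsilon=1/8$, and hence between them by convexity.

Next we restore the derivatives discarded in Step 2. Whenever $g_i^t$ is discarded, $|g_i^t|\le\theta_i^{t+1}-\theta_i^t$. Therefore

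$$\sum_t\sum_{i\in I_t}\Big(\frac{g_i^t}{p_i^t}-\hat g_i^t\Big)(x_i^t-u_i)\le\sum_i\frac{2\theta_i^{T+1}}{\varepsilon\bar p_i}\le2\varepsilon K\le\frac K4. \tag{16}$$

The point $u$ is deterministic, and $x^t$, $g^t$ and $p^t$ are determined by $I_1,\dots,I_{t-1}$. Given these blocks, $i\in I_t$ has probability $p_i^t$. Convexity of $f^t$ and (16) thus imply

$$E[R(T)]\le E\Big[\sum_t\sum_{i\in I_t}\frac{g_i^t(x_i^t-u_i)+r_i(x_i^t)-r_i(u_i)}{p_i^t}\Big]\le E[\hat R]+\frac K4.$$

The same conditioning gives $E[p_i^t(\hat g_i^t)^2]\le E[(g_i^t)^2]$. By Jensen's inequality, $E[\sum_Sw_S]\le\Phi(V,p^*)$. Insert (15) and take the infimum over $p^*$. □

For a box and single-coordinate blocks, the leading term of (14) is

$$\Big(\frac32+7\varepsilon\Big)\Big(\sum_i(d_i^2V_i)^{1/3}\Big)^{3/2}.$$

Compared with [13], it contains $V_i$ in place of the upper bound $TG_i^2$, and it is attained without knowing either quantity. In the setting of Theorem 1, we obtain the following.

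**Corollary 1.** *Suppose that the gradient condition in (2) holds, and that the distance condition holds for $t=1$ only. Run Algorithm 1 with one group, $d_i=X\sqrt{p_i\beta_i}$ and $\bar p=p$. Then*

$$E[R(T)]\le\Big(\frac32+7\varepsilon\Big)X\inf_{p^*\in P,\,p^*>0}\Big(\sum_i\frac{p_i}{p_i^*}\beta_iV_i\Big)^{1/2}+\frac3{\varepsilon^2}\Big(\sum_i\frac{\theta_i^1}{p_i}+2nXG\Big).$$

*The infimum is at most $G\sqrt{p_{\max}T}$, where $p_{\max}=\max_ip_i$.*

*Proof.* The distance condition gives $x^*\in U$. The gradient condition gives $d_iG_i\le XGp_i$ and $\sum_i\beta_iV_i\le p_{\max}G^2T$. Apply Theorem 2, and take $p^*=p$ for the last claim. □

With the best $c$, the leading term of (3) is $\sqrt2XG\sqrt T$. Even the choice $p^*=p$ improves on this when $p_{\max}<8/9$ and $\varepsilon$ is small, although our additive constant is larger. The factor $\sqrt{p_{\max}}$ comes from standard importance weighting. The essential gain is the infimum over $p^*$.

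It remains to count the auxiliary problems in Step 1.

**Proposition 2.** *Let $\theta_{\min}=\min_i\theta_i^1$ and $\bar p_{\min}=\min_i\bar p_i$. The number of phases in the first $T$ iterations is at most*

$$1+n\log_2\frac\Gamma{\theta_{\min}}+\frac{6n}{\varepsilon^3\bar p_{\min}}\ln\Big(1+\frac{\Gamma\sqrt T}{\theta_{\min}}\Big).$$

*Proof.* A raised threshold at least doubles and never exceeds $\Gamma$. This accounts for the second term.

Put $\zeta=\varepsilon^3\bar p_{\min}/(3n)$. In any other completed phase, $H^t$ grows by at least $b_i^\tau/p_i^\tau\ge\theta_{\min}+\zeta H^{\tau-1}$ for some $i$. Thus $\theta_{\min}+\zeta H^t$ is multiplied by at least $1+\zeta$. Since $|\hat g_i^t|\le\theta_i^t/(\varepsilon\bar p_i)$, we have $\zeta H\le\zeta\sqrt{2T}\,\Gamma/\varepsilon\le\Gamma\sqrt T$. The claim follows from $\ln(1+\zeta)\ge\zeta/2$. □

## 4 Lower Bounds and Comparison

We keep the normalization $d_i=1$, with $U$ centered at $0$. In this section, a *method* is any randomized rule that chooses $x^t$ and $I_t$ from its past observations and then observes $\nabla_if^t(x^t)$ for $i\in I_t$. It may know $T$ and may change all coordinates at once.

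### 4.1 The Leading Term

Here each $r_i$ is either zero or the indicator function of $[-1,1]$. We use Assouad's method of testing one sign at a time. See [2] for lower bounds of this kind with adaptively chosen coordinates.

**Lemma 6.** *Let $\sigma>0$, let $u\in U$ be positive, and let $\kappa\in[0,1/2]^n$. There is a distribution on sequences of differentiable convex functions with $|\nabla_if^t|\le\sigma_i$ under which every method satisfies*

$$E[R(T)]\ge\frac T8\sum_i\sigma_iu_i\kappa_i\big(1-\kappa_i\sqrt{2T\pi_i}\big),\qquad \pi_i=\frac1T\sum_{t=1}^T\Pr(i\in I_t).$$

*The vector $\pi$ belongs to $P$.*

*Proof.* Let $\phi(z)=z^2/2$ for $|z|\le1$ and $\phi(z)=|z|-1/2$ otherwise. Draw $\chi\in\{\pm1\}^n$ uniformly. Given $\chi$, draw independent signs $\xi_i^t$ with means $\kappa_i\chi_i$, and put

$$f^t(x)=\frac12\sum_i\sigma_i\{\kappa_iu_i\phi(x_i/u_i)-\xi_i^tx_i\}.$$

These functions satisfy the derivative bounds. The function $\phi(z)-\chi_iz$ has minimum $-1/2$ at $z=\chi_i$ and is nonnegative when $\chi_iz\le0$. Given $\chi$, the vector $\xi^t$ is independent of $x^t$. Comparison with the point $(\chi_iu_i)_i\in U$ therefore gives

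$$E[R(T)]\ge\frac14\sum_{t,i}\sigma_iu_i\kappa_i\Pr(\chi_ix_i^t\le0). \tag{17}$$

Let $\mathbb P_\chi$ be the joint law of the method's random seed and the observed signs $\xi_i^t$, $i\in I_t$. Let $N_i$ count the selections of $i$, and let $\chi'$ be $\chi$ with its $i$th sign reversed. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P_\chi\|\mathbb P_{\chi'})=E_\chi[N_i]\,\kappa_i\ln\frac{1+\kappa_i}{1-\kappa_i}\le4\kappa_i^2E_\chi[N_i].$$

Pinsker's inequality bounds the total variation distance by $\sqrt{\mathrm{KL}/2}$, so

$$\mathbb P_\chi(\chi_ix_i^t\le0)+\mathbb P_{\chi'}(\chi_i'x_i^t\le0)\ge1-\kappa_i\sqrt{2E_\chi[N_i]}.$$

Averaging over $\chi$ and applying Jensen's inequality, we get $\Pr(\chi_ix_i^t\le0)\ge\frac12(1-\kappa_i\sqrt{2T\pi_i})$. Insert this in (17). Finally, $\pi$ is an average of indicator vectors of blocks. □

**Theorem 3.** *Fix any blocks, any groups and any $\sigma>0$. Write $\sigma^2=(\sigma_i^2)_i$, and let $p^*$ minimize $\Phi(\sigma^2,\cdot)$ over the positive vectors in $P$. If $T\ge\max_i1/p_i^*$, then for every method there is a sequence with $|\nabla_if^t|\le\sigma_i$ such that*

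$$E[R(T)]\ge\frac1{50}\Phi(T\sigma^2).$$

*Proof.* The minimizer exists because $\Phi(\sigma^2,p)\to\infty$ as any $p_i\to0$. For $i\in S$, define

$$v_S=\Big(\sum_{j\in S}\frac{\sigma_j^2}{p_j^*}\Big)^{1/2},\qquad u_i=\frac{\sigma_i}{v_S\sqrt{p_i^*}},\qquad a_i=\frac{\sigma_iu_i}{\sqrt{p_i^*}},\qquad \kappa_i=\frac1{4\sqrt{Tp_i^*}}.$$

Then $u\in U$, $\kappa_i\le1/2$ and $\sum_ia_i=\Phi(\sigma^2)$.

The $i$th partial derivative of $\Phi(\sigma^2,\cdot)$ at $p^*$ is $-a_i/(2p_i^*)$. Optimality thus gives $\sum_ia_i\pi_i/p_i^*\le\sum_ia_i$ for all $\pi\in P$. By the Cauchy–Schwarz inequality, $\sum_ia_i\sqrt{\pi_i/p_i^*}\le\sum_ia_i$. Lemma 6 now yields

$$E[R(T)]\ge\frac{\sqrt T}{32}\sum_ia_i\Big(1-\frac{\sqrt2}4\sqrt{\frac{\pi_i}{p_i^*}}\Big)\ge\frac{1-\sqrt2/4}{32}\sqrt T\,\Phi(\sigma^2)\ge\frac1{50}\Phi(T\sigma^2).$$

Some realization of the random sequence has at least this expected regret. □

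On this class of problems, $V\le T\sigma^2$. Hence, as $T\to\infty$, Algorithm 1 is minimax optimal up to an absolute constant for every profile $\sigma$ simultaneously. This holds even against methods that are told $\sigma$.

### 4.2 The Additive Term

Let $U=[-1,1]^n$, and let each $r_i$ be the indicator function of $[-1,1]$. Define $\rho$ by

$$\frac1\rho=\max_{p\in P}\min_ip_i.$$

This is the fractional covering number of the blocks. With $\bar p_i\ge1/\rho$ and $\theta_i^1=1/n$, we have $\Gamma\le\rho(1+2\sum_iG_i)$. To show that such a term is needed, we use the dual fractional packing, as is done for feedback graphs in [6].

**Theorem 4.** *Fix any blocks, let $T_0=\lceil\rho/4\rceil$, and let $1\le\ell\le T_0\le T$ be integers. For every method there is a sequence of linear functions, involving at most $\ell$ coordinates and having all $G_i\le1$, such that*

$$E[R(T)]\ge\frac{\ell\rho}8,\qquad \Phi(V)\le\ell^{3/2}\sqrt\rho.$$

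*Proof.* By linear programming duality, there is a distribution $\lambda$ on the coordinates that gives mass at most $1/\rho$ to every block, and hence to every coordinate. Draw $i_1,\dots,i_\ell$ independently from $\lambda$, and draw independent uniform signs $\chi_i$. With $W=\{i_1,\dots,i_\ell\}$, put $f^t(x)=-\sum_{i\in W}\chi_ix_i$ for $t\le T_0$, and $f^t=0$ afterwards.

Choosing uniformly among one block for each element of $W$ gives $p_i\ge1/\ell$ on $W$. We have $V_i=T_0\le\rho$ on $W$ and $V_i=0$ elsewhere. Approximating $p$ by positive vectors in $P$ shows that $\Phi(V)\le\ell^{3/2}\sqrt\rho$.

We may assume that the iterates are feasible. Then

$$R(T)=\sum_{i\in W}\sum_{t\le T_0}(1-\chi_ix_i^t),$$

and every term is nonnegative.

Fix $j$. Consider an auxiliary run with the same random seed and with $W_j=\{i_k:k\ne j\}$ in place of $W$. Let $O_j$ be the union of $W_j$ and the first $T_0-1$ blocks selected in that run. This set is independent of $i_j$, and its $\lambda$-mass is at most $(\ell+T_0-2)/\rho\le1/2$. Thus the event $i_j\notin O_j$ has probability at least $1/2$.

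On this event, the two runs produce the same points $x^1,\dots,x^{T_0}$. Condition on the indices, the seed and the signs on $W_j$, which determine the event and the auxiliary run. On the event, $\chi_{i_j}$ is still uniform, so coordinate $i_j$ contributes $T_0$ in conditional expectation. The indices $i_j$ for which the event occurs are distinct. Hence $E[R(T)]\ge\ell T_0/2\ge\ell\rho/8$, and some realization of the sequence attains this bound. □

For any $c\ge1$ and $\ell\le\rho/(16c)^2$, these problems satisfy $E[R(T)]\ge c\,\Phi(V)+\ell\rho/16$. For fixed $\varepsilon$, the additive term in (14) is $O(\ell\rho)$ on them. In this range its order cannot be reduced, even by allowing a larger constant in the leading term.

### 4.3 Comparison with Existing Sampling Rules

Consider the box $[-1,1]^n$ with single-coordinate blocks. Suppose that $|\nabla_if^t|\le\sigma_i$, where $\sigma$ is an unknown permutation of $(1,n^{-3/2},\dots,n^{-3/2})$. With $\bar p_i=\theta_i^1=1/n$, we have $\Phi(V)\le2^{3/2}\sqrt T$ and $\Gamma\le5n$. For $\varepsilon=1/8$, Theorem 2 gives

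$$E[R(T)]=O(\sqrt T+n).$$

Now take any method whose blocks are chosen independently of its observations, as in [1]. Its vector $\pi$ does not depend on the functions, and $\pi_j\le1/n$ for some $j$. Let $T\ge n$ and choose the permutation with $\sigma_j=1$. Apply Lemma 6 with $u=(1,\dots,1)$, $\kappa_j=\frac14\sqrt{n/T}$ and $\kappa_i=0$ for $i\ne j$. Whatever its stepsizes, the method has

$$E[R(T)]\ge\sqrt{nT}/50$$

on some problem in the class.

Minimizing the second moment, as in [4, 14], does not give the right probabilities either. For $V=T\sigma^2$, the minimizer of $\sum_iV_i/p_i$ is $p_i\propto\sigma_i$. Even with the best coordinatewise stepsizes, the resulting bound is

$$\Phi(V,p)=\sqrt T\Big(\sum_i\sigma_i\Big)^{1/2}\sum_i\sqrt{\sigma_i}\ge n^{1/4}\sqrt T.$$

## 5 Conclusion

The probabilities and stepsizes of online block-coordinate descent can be learned together, for arbitrary overlapping blocks and separable regularizers. Relative to the best bound in hindsight, the price is a factor $3/2+7\varepsilon$ and an additive term independent of $T$. The leading term has the optimal order for every family of blocks and every gradient profile, and the additive term has the optimal order on sparse problems.

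The guarantee holds in expectation and requires the set $U$ as an input. We have not determined the best absolute constant or the best dependence on $\varepsilon$. The number of auxiliary problems is logarithmic in $T$, but its coefficient grows polynomially with $n$. A cheaper update of the probabilities and a numerical study are natural next steps.
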